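# Semi-Asynchronous Optimization That Is Near-Optimal on Every Schedule

Claude

*Autonomous unpublished manuscript*

***Abstract*—Asynchronous solvers for L2-regularized empirical risk minimization run on machines whose delays are not known in advance. Zhang and Hsieh proposed checkpoints to keep such a solver safe on every machine. We answer the quantitative question behind their proposal: how fast can any method converge on a given execution, and can one method be that fast without knowing the execution? An execution is an arbitrary partial order on oracle calls. For a sum of $n$ smooth convex losses with condition number $\kappa$, we prove that the best worst-case error is $\exp(-\tilde\Theta(C/\sqrt\kappa))$, where $C$ is a combinatorial invariant of the order. For $\kappa\ge n$, it is the length of the longest chain in which any $k$ consecutive steps enclose at least $\min\{k^2,n\}$ calls. A single algorithm attains this rate on all executions. Its threads never wait, and it knows nothing about their number, speeds or delays. The lower bound holds even for algorithms that know the entire execution in advance.**

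***Keywords*—Asynchronous algorithm, Finite-sum optimization, Oracle complexity**

## I. Introduction

Training an L2-SVM or a logistic regression model amounts to minimizing a regularized sum of $n$ smooth losses. On one core this task is well understood: accelerated incremental methods need $O((n+\sqrt{n\kappa})\log(1/\epsilon))$ updates, which is essentially optimal [5], [6]. On several cores, a popular approach is to let threads update shared variables without waiting, as in the dual coordinate descent method *PASSCoDe* [2].

Zhang and Hsieh [1] showed how strongly this approach depends on the machine. On real data, *PASSCoDe* diverged with six threads, and its behavior changed when a second socket came into use. They proposed a *semi-asynchronous* method that stops all threads at checkpoints, performs a line search, and reduces the step size when necessary. Their aim was a solver that converges in every environment and gives up nothing in a good one.

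Reducing the step size can cancel the benefit of the extra threads. Moreover, existing theory does not say how much benefit a given environment permits. Threads stall, run at different speeds, and hear from some neighbors sooner than from others. A bound on the maximum delay records little of this.

In this paper we determine the attainable rate for every environment, up to logarithmic factors. The contributions are as follows.

- We define the *effective depth* $C(G)$ of an arbitrary schedule $G$.
- We give one algorithm, *Relay*, whose error is $\exp(-\tilde\Omega(C(G)/\sqrt\kappa))$ on every $G$ (Theorem 1). It has checkpoints, but no thread waits at them.
- We prove that on every $G$, even an algorithm designed for $G$ has worst-case error $\exp(-\tilde O(C(G)/\sqrt\kappa))$ (Theorem 2).
- We evaluate $C(G)$ for uniform delays, multiple sockets, rings and periodic barriers. For example, if $\kappa\ge n$ and $p$ equally fast threads have a delay of $\tau\ge p$ updates, then *Relay* achieves near-linear speedup over the serial bound whenever $p\tau\lesssim n$. No sparsity or incoherence of the data is needed.

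Section II discusses earlier work, and Section III sets up the model. Section IV presents the algorithm and both theorems, and Section V applies them to concrete machines. Section VI concludes and states the limitations. The remaining proofs are in the Appendix (Section VII).

## II. Related Work

**Asynchronous Coordinate and Gradient Methods.** The analyses in [1]–[3] need a step size that is small in terms of the maximum delay and the correlation between examples. Cheung, Cole and Tao [4] obtain a tight bound of this kind for coordinate descent. On strongly correlated data, it allows only constant overlap between updates. Later work adapts to delays or removes the dependence on their maximum [14]–[16], and [17] accelerates delayed gradients on quadratics. These results analyze particular iterations.

**Parallel Finite-Sum Methods.** Mini-batch Katyusha [5] has linear speedup for batches of size up to $\sqrt n$, with a barrier after each batch. The distributed methods of [9], [10] communicate less often, but for $\kappa\ge n$ their speedup on $p$ machines is about $\sqrt p$.

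**Optimal Parallel Complexity.** The closest work is the graph oracle model of Woodworth et al. [7], which we adopt. Their general lower bounds, stated for stochastic objectives, use only the depth and size of the graph and are not tight in general. Tight bounds are known for structured models. These include intermittent communication [8], [18], networks with fixed latencies [11], varying computation speeds with instant communication [12], and nonconvex sums with fixed speeds [13]. To our knowledge, no earlier result gives matching bounds on all graphs, even when the algorithm knows the graph. Our guarantee resembles universal optimality in distributed graph algorithms [27].

**Techniques We Build On.** The upper bound combines the anchor terms of [5], [20], nested gradient estimators [19], and proximal terms at several time scales, in the spirit of gradient sliding [21]. Filling a tree of tasks by random choice is a classical solution to the Write-All problem [22], [23]. The lower bound uses Nesterov's chain [25], flat regions that hide coordinates [6], and links that only some samples reveal [8], [9], [26]. What is new is the invariant $C(G)$, together with an accelerated method and a hard instance that share the same pattern of scales.

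## III. Background

### A. The Problem

We consider

$$\min_{w\in\mathbb R^d}P(w):=\frac12\|w\|^2+f(w),\qquad f=\frac1n\sum_{i=1}^nf_i,\tag{1}$$

where each $f_i$ is convex and has a $\kappa$-Lipschitz gradient. We assume $n,\kappa\ge4$ and put $m=\min\{n,\kappa\}$. The minimizer is $w^*$, and $\operatorname{gap}(w)=P(w)-P(w^*)$. Strong convexity gives $\operatorname{gap}(w)\ge\frac12\|w-w^*\|^2$.

The problem in [1] has $f_i(w)=n\ell_i(w^Tx_i)$. For the squared hinge loss and $\|x_i\|\le1$, one may take $\kappa=2n$.

An *oracle call* specifies $(i,w,\eta)$ with $\eta\ge0$. It returns

$$w^+=\arg\min_z\Big\{\eta f_i(z)+\frac12\|z-w\|^2\Big\},\qquad f_i(w^+),\qquad\nabla f_i(w^+).$$

The case $\eta=0$ is a gradient evaluation. A dual coordinate step, damped or not, is a call with $\eta>0$.

### B. Schedules and Algorithms

A *schedule* is a finite partially ordered set $(G,\prec)$ with a greatest element, the final event. Each element is an *event* and may make one oracle call. The relation $e\prec e'$ means that $e'$ *sees* everything $e$ has computed before choosing its own call [7], [24]. The schedule is fixed independently of the algorithm's random choices. A symbol $\bot\notin G$ precedes all events and denotes the start.

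An algorithm chooses the call at $e$ as an arbitrary function of $e$, a shared random seed, and the calls and answers that $e$ sees. After the final event it outputs a vector $\hat w$.

An algorithm is *bounded* if its query points and output have norm at most some $B$ on all instances with $\max_i\|\nabla f_i(0)\|\le1$. The number $B$ may depend arbitrarily on $n,\kappa,G$, but not on $d$. This condition is used only in the lower bound.

### C. Effective Depth

For $e\prec e'$, write $(e,e']=\{x\in G:e\prec x\preceq e'\}$. These are the events that can receive a point from $e$ and report their results to $e'$. Let

$$\Psi(k)=\begin{cases}k^2&\text{if }k^2<m,\\ n&\text{otherwise.}\end{cases}$$

For $\kappa\ge n$ this is simply $\min\{k^2,n\}$.

**Definition 1.** *A chain $\bot=e_0\prec e_1\prec\dots\prec e_r$ is* thick *if*

$$|(e_a,e_b]|\ge\Psi(b-a)\qquad\text{for all }0\le a<b\le r.$$

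*The* effective depth *$C(G)$ is the largest length $r$ of a thick chain.*

We always have $C(G)\ge1$. The following property is used several times.

**Lemma 1.** *For $V\ge1$, let $q(V)=\lceil V/n\rceil\,\lceil\sqrt{\min\{V,m\}}\,\rceil$. In a thick chain, $|(e_a,e_b]|\ge V$ whenever $b-a\ge q(V)$.*

*Proof.* For $V\le n$ this follows from the definition of $\Psi$. For $V>n$, take $\lceil V/n\rceil$ consecutive pieces of $\lceil\sqrt m\rceil$ steps. Their intervals are disjoint, and each contains at least $n$ events. ∎

## IV. Proposed Algorithm

We first fix a sequence of iterates that depends only on the instance and the seed. We then let the threads compute this sequence cooperatively. The schedule affects how far they get, but not the iterates themselves.

### A. What should the threads compute?

Set

$$L=\lceil\log_4m\rceil,\qquad\theta=\frac1{5\sqrt\kappa},\qquad T=\lceil30L\sqrt\kappa\rceil,\qquad\omega_\ell=\frac{(1-\theta)2^{-\ell}}{1-2^{-L}}\quad(1\le\ell\le L).$$

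A *stage* consists of steps $t=1,\dots,T$. For each level $\ell=0,\dots,L$, divide the steps into consecutive *blocks* of length $2^\ell$; the last block may be shorter. Let $\nu_t$ be the largest $\ell\le L$ such that $2^\ell$ divides $t-1$. Thus step $t$ opens a block at levels $0,\dots,\nu_t$.

---

**Algorithm 1** One stage

**Require:** starting point $w_0$

For $t=1,\dots,T$:

1. For $0\le\ell<L$, let $c_t^\ell$ be the mean of $v_s$ over the previous level-$\ell$ block. For $1\le\ell\le L$, let $z_t^\ell$ be the mean of $u_s$ over the previous level-$\ell$ block. Use $w_0$ if there is no previous block.
2. Set $z_t^0=\theta c_t^0+\sum_{\ell=1}^L\omega_\ell z_t^\ell$.
3. For $\ell>\nu_t$, keep $g_t^\ell=g_{t-1}^\ell$. If $\nu_t=L$, set $g_t^L=\nabla f(z_t^L)$. For each $\ell\le\min\{\nu_t,L-1\}$, draw $4^\ell$ independent uniform indices and let $g_t^\ell$ be the mean of $\nabla f_i(z_t^\ell)-\nabla f_i(z_t^{\ell+1})$ over them.
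4. With $g_t=\sum_{\ell=0}^Lg_t^\ell$, set
$$v_t=\arg\min_w\Big\{\langle g_t,w\rangle+\frac12\|w\|^2+\sum_{\ell=0}^{L-1}\frac{\|w-c_t^\ell\|^2}{\theta\,2^{\ell+1}}\Big\}.$$
5. Set $u_t=\theta v_t+\sum_{\ell=1}^L\omega_\ell z_t^\ell$.

**Return** $\frac1T\sum_tu_t$.

---

The minimizer in line 4 is an explicit linear combination. A batch of size about $4^\ell$ is needed only once every $2^\ell$ steps, which matches the quadratic growth in Definition 1. The error of that batch persists throughout its block, and the proximal term centered at $c_t^\ell$ controls its effect.

**Lemma 2.** *The vector returned by Algorithm 1 has expected gap at most $\frac12\operatorname{gap}(w_0)$.*

We run stages one after another, starting from $w^{(0)}=0$, and write $w^{(j)}$ for the result of stage $j$. All sampled indices come from the shared seed.

### B. How to pass a checkpoint without waiting?

Give each step of each stage a complete binary tree of memory cells. Its leaves correspond to the gradient evaluations of that step, padded with zeros to the next power of two.

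A cell holds $L+1$ vectors, one per level. A leaf holds its suitably weighted gradient at the relevant level and zeros elsewhere. An internal cell holds the sum of its children.

The root is the *checkpoint*. The event that fills it also finishes the step and stores the $O(L)$ vectors needed for the next one.

---

**Algorithm 2** *Relay*

At each event, the running thread does the following:

1. Find the first step whose root it does not see filled.
2. Choose a uniform leaf of that step's tree, using fresh randomness.
3. On the path from this leaf to the root, find the lowest cell that it does not see filled.
4. If the cell is a leaf, or both its children are seen filled, compute and fill it.

The final event outputs the result of the last completed stage, or $0$ if there is none.

---

Each event uses at most one gradient evaluation and $O(d\log n)$ arithmetic operations, in addition to looking up cells. Threads that fill the same cell write identical values, so they need no lock. A thread that stalls holds up nobody, because others will repeat its task.

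**Theorem 1.** *There is an absolute constant $c$ such that, for every instance of (1) and every schedule $G$, the output of* Relay *satisfies*

$$E[\operatorname{gap}(\hat w)]\le6\exp\Big(-\frac{C(G)}{c\sqrt\kappa\,\log^{5/2}n}\Big)\operatorname{gap}(0).$$

*The bound remains valid if the actual order is any partial order on $G$ containing $\prec$, chosen by an adversary who knows the data and all random choices.*

Adding events or relations never decreases $C(G)$, so a slow extra thread cannot weaken this guarantee. Also, keeping every $\lceil n/\sqrt m\rceil$-th event of any chain gives a thick chain. Hence one surviving thread is enough to retain the optimal serial rate, up to logarithms.

### C. Can another algorithm do better on some schedule?

It can gain only logarithmic factors in the exponent.

**Theorem 2.** *There is an absolute constant $c$ such that, for all $n,\kappa\ge4$, every schedule $G$, and every bounded randomized algorithm, some instance of (1) in sufficiently high dimension has $\operatorname{gap}(0)>0$ and*

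$$E[\operatorname{gap}(\hat w)]\ge\frac18\exp\Big(-\frac{c\,C(G)\,\log n\,\log(2|G|)}{\sqrt\kappa}\Big)\operatorname{gap}(0).$$

*The algorithm may depend on $G$.*

The hard instance is a string of masses joined by springs, which must be discovered in order. Every $2^\ell$-th spring occurs in at most about a $4^{-\ell}$ fraction of the losses. Discovering many springs therefore traces out a thick chain in $G$.

Rare springs are weak, and would ordinarily make the solution decay too quickly along the string. We compensate by placing heavier masses at their ends, which allows stiffer springs within the same smoothness constant.

## V. Results on Concrete Machines

We assume $\kappa\ge n$ in this section, so $N$ events of a single thread have effective depth about $N/\sqrt n$.

### A. A Formula for the Speedup

Suppose each of $p$ threads performs one event at each time $1,\dots,N$, and a final event follows. Let $\operatorname{lat}$ be a metric on the threads, and define

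$$(a,t)\prec(b,t')\iff t'-t>\operatorname{lat}(a,b).$$

Assume that $\beta(s)=|\{b:\operatorname{lat}(a,b)<s\}|$ does not depend on $a$. Put

$$S=\min\Big\{\sqrt n,\ \min_{s=1,2,\dots}\max\big\{\beta(s),\sqrt{n\beta(s)/s}\big\}\Big\}.$$

**Proposition 1.** *For this schedule,*

$$\Big\lfloor\frac{SN}{6\sqrt n}\Big\rfloor\le C(G)\le\frac{8SN}{\sqrt n}+17\sqrt n.$$

For long runs, $S$ is therefore the optimal speedup up to the logarithms in Theorems 1 and 2, and *Relay* attains it. Table I evaluates the formula.

**TABLE I: Optimal speedup, for an integer latency $2\le K\le n$**

| Machine | $S$ |
|---|---|
| Latency $K$ between any two threads | $\min\{p,\sqrt{n/K}\}$ |
| Sockets of $p_1$ threads, with latency $1$ inside and $K$ across | $\min\{p,\sqrt n,\max\{p_1,\sqrt{np_1/K}\}\}$ |
| Ring with latency $K$ per hop | $\min\{p,\sqrt{n/K}\}$ |

### B. Observations

*a) Uniform latency.* The delay measured in updates is $\tau\approx pK$, so linear speedup extends to $p\tau\approx n$. Mini-batch Katyusha, with one batch per communication period, guarantees a speedup of order $\min\{p,\sqrt n/K\}$. On strongly correlated data, the analysis in [1] requires a step size $O(1/\tau)$.

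*b) The maximum delay does not determine the rate.* The ring has about $p/2$ times the maximum delay of the first machine, yet it has the same optimal speedup.

*c) Periodic barriers.* Suppose threads see one another only at barriers, placed after every $K\le n$ events per thread. This order contains the order with uniform latency $K$. Conversely, between barriers a chain stays in one thread, so by Lemma 1 a thick chain has $O(\sqrt K)$ elements there. Lemma 1 also gives $C(G)<q(|G|+1)=O(\sqrt n+pN/\sqrt n)$.

The optimal speedup is thus again $\min\{p,\sqrt{n/K}\}$, up to logarithms. With one barrier per pass over the data, $K=n/p$ and the speedup is $\sqrt p$. These schedules have the same size and ordinary depth for every $K$, so those two quantities cannot determine the rate.

## VI. Conclusions

Up to logarithmic factors, the effective depth determines what any schedule permits for smooth, regularized finite sums. One semi-asynchronous algorithm attains this rate without any information about the schedule.

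The exponents in the two theorems differ by a factor $O(\log^{7/2}n\,\log(2|G|))$. The results count oracle calls. *Relay* uses dense vector operations and more memory than dual coordinate descent, and we have not tested it experimentally.

Theorem 1 covers L2-SVM, logistic regression and ridge regression. The losses in Theorem 2, however, depend on several linear features each. We do not claim optimality among methods that exploit direct access to a data matrix, such as [28].

## VII. Appendix

### A. Proof of Lemma 2

The weights satisfy $\sum_\ell\omega_\ell=1-\theta$ and $2^{-\ell-1}\le\omega_\ell\le2^{1-\ell}$. Define

$$\Delta(z,z')=\frac1n\sum_i\|\nabla f_i(z)-\nabla f_i(z')\|^2.$$

Averaging the standard inequality for smooth convex functions [25, Theorem 2.1.5] over $i$ gives

$$f(z')\ge f(z)+\langle\nabla f(z),z'-z\rangle+\frac{\Delta(z,z')}{2\kappa}.\tag{2}$$

**One step.** Fix $t$ and drop it from the notation. Put $\Delta_\ell=\Delta(z^0,z^\ell)$, and let $\hat f$ be the linearization of $f$ at $z^0$.

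Since $u-z^0=\theta(v-c^0)$, smoothness gives $f(u)\le\hat f(u)+\frac{\kappa\theta^2}2\|v-c^0\|^2$. We apply convexity of $\hat f+\frac12\|\cdot\|^2$ to the combination defining $u$, and then use (2) and $\kappa\theta^2/2\le1/4$:

$$P(u)\le\sum_{\ell=1}^L\omega_\ell\Big(P(z^\ell)-\frac{\Delta_\ell}{2\kappa}\Big)+\theta\Big(\hat f(v)+\frac12\|v\|^2\Big)+\frac14\|v-c^0\|^2.\tag{3}$$

For $0\le\ell<L$, let $\zeta^\ell=g^\ell-\nabla f(z^\ell)+\nabla f(z^{\ell+1})$. Then $g=\nabla f(z^0)+\sum_{\ell<L}\zeta^\ell$. Strong convexity of the problem defining $v$, together with $\hat f(w^*)\le f(w^*)$, gives

$$\begin{aligned}\theta\Big(\hat f(v)+\frac12\|v\|^2\Big)\le{}&\theta P(w^*)-\theta\sum_{\ell<L}\langle\zeta^\ell,v-w^*\rangle\\&+\sum_{\ell<L}2^{-\ell-1}\big(\|w^*-c^\ell\|^2-\|w^*-v\|^2-\|v-c^\ell\|^2\big).\end{aligned}\tag{4}$$

Condition on the history before the level-$\ell$ block containing $t$. This fixes $c^\ell$, $z^\ell$ and $z^{\ell+1}$. The vector $\zeta^\ell$ then has mean zero and second moment at most $4^{-\ell}\Delta(z^\ell,z^{\ell+1})$. Hence $E\langle\zeta^\ell,c^\ell-w^*\rangle=0$, and Young's inequality yields

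$$-\theta E\langle\zeta^\ell,v-w^*\rangle\le\theta^22^{-\ell}E\Delta(z^\ell,z^{\ell+1})+2^{-\ell-2}E\|v-c^\ell\|^2.\tag{5}$$

Since $\Delta(z^\ell,z^{\ell+1})\le2\Delta_\ell+2\Delta_{\ell+1}$ and $\Delta_0=0$,

$$\theta^2\sum_{\ell<L}2^{-\ell}\Delta(z^\ell,z^{\ell+1})\le\frac6{25\kappa}\sum_{\ell=1}^L2^{-\ell}\Delta_\ell\le\sum_{\ell=1}^L\frac{\omega_\ell\Delta_\ell}{2\kappa}.$$

When we combine (3)–(5), every $\Delta_\ell$ and every $\|v-c^\ell\|^2$ therefore has a nonpositive coefficient. We obtain

$$E\operatorname{gap}(u_t)\le\sum_{\ell=1}^L\omega_\ell E\operatorname{gap}(z_t^\ell)+\sum_{\ell<L}2^{-\ell-1}E\big(\|w^*-c_t^\ell\|^2-\|w^*-v_t\|^2\big).\tag{6}$$

**Summation.** Convexity, applied block by block, gives

$$\sum_t\operatorname{gap}(z_t^\ell)\le2^\ell\operatorname{gap}(w_0)+\sum_t\operatorname{gap}(u_t),$$

$$\sum_t\|w^*-c_t^\ell\|^2\le2^\ell\|w^*-w_0\|^2+\sum_t\|w^*-v_t\|^2.$$

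Summing (6) over $t$, we get

$$\theta\sum_tE\operatorname{gap}(u_t)\le2L\operatorname{gap}(w_0)+\frac L2\|w^*-w_0\|^2\le3L\operatorname{gap}(w_0).$$

The lemma follows from convexity and $\theta T\ge6L$. ∎

### B. Proof of Theorem 1

Here "sees" refers to the actual order, which contains $\prec$. Intervals refer to $\prec$.

A *layer* is the set of cells at one height of one tree. Number all layers by step, and from the leaves to the root within each step. An event *knows layer $j$* if every cell of layers $1,\dots,j$ was filled by that event or by an event it sees. The start $\bot$ knows layer $0$.

By transitivity and the rule for filling cells, an event that sees a root filled also sees its whole tree and all earlier trees filled.

**Completing one layer.** Represent the random choice of event $x$ by an infinite string $\xi_x$ of fair bits, read as a path down from the root. These strings are independent of one another and of the sampled indices. A set of events *covers* a layer of $M$ cells if their strings include all $M$ prefixes of length $\log_2M$.

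We claim that if $e$ knows layer $j-1$ and $(e,e']$ covers layer $j$, then $e'$ knows layer $j$.

Fix a cell of layer $j$, and choose $x\in(e,e']$ with the corresponding prefix. Event $x$ sees all earlier layers filled. If it sees this cell filled, so does $e'$. Otherwise it does not see the root of this tree filled, so it works on this tree. The chosen cell is then the lowest unfilled cell on its path, and its inputs are available. Thus $x$ fills it, which proves the claim.

**The cost of a stage.** A step with $\nu_t=\nu<L$ has at most $4^{\nu+1}\le4^L<4n$ leaves. A step with $\nu_t=L$ makes fewer than $n+\frac234^L<4n$ calls, so it has fewer than $8n$ leaves.

Let $\Lambda=\ln(32n)$. A fixed set of at least $M\Lambda$ events fails to cover a layer of $M$ cells with probability at most $M\exp(-\Lambda)\le1/4$. If layer $j$ has $M$ cells, assign it the length

$$q_j=q(M\Lambda)\le2\sqrt{\min\{M\Lambda,m\}}+2M\Lambda\sqrt m/n.$$

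We sum this over the layers of one step. For $\nu_t=\nu<L$, the two geometric series give $O(2^\nu\sqrt\Lambda+4^\nu\Lambda/\sqrt m)$. For $\nu_t=L$, there are $O(\Lambda)$ layers and the sum is $O(\Lambda\sqrt m)$.

Since $T\ge2^L$, a stage has at most $2T/2^\nu$ steps with $\nu_t=\nu$. Using $\sqrt m\le2^L<2\sqrt m$, the total length of the layers of a stage is

$$Q=O\big(T(L\sqrt\Lambda+\Lambda)\big)=O(\sqrt\kappa\log^{5/2}n).\tag{7}$$

**Moving along a thick chain.** Fix a thick chain $e_0,\dots,e_C$ with $C=C(G)$. The following procedure is used only in the analysis.

Start at position $0$ with layer $1$. At position $a$ with layer $j$, *attempt* the layer by testing whether $(e_a,e_{a+q_j}]$ covers it. Move to position $a+q_j$. On success proceed to layer $j+1$, and on failure attempt layer $j$ again. Attempts that end beyond position $C$ are declared successful.

Let $J_0$ be the number of stages completed by attempts ending at or before $C$. By the claim, *Relay* completes at least $J_0$ stages.

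Different attempts examine disjoint sets of events. Each therefore succeeds with conditional probability at least $3/4$. If $N_j$ is the number of attempts for layer $j$, then, conditionally on the attempts for earlier layers,

$$E\exp(N_j)\le\frac{3\exp(1)/4}{1-\exp(1)/4}<\exp(2).$$

Since $q_j\le Q$, Jensen's inequality gives the conditional bound $E\exp(q_jN_j/Q)\le\exp(2q_j/Q)$.

Let $Y$ be the position reached after $J=\lfloor C/(3Q)\rfloor$ stages. Multiplying these bounds gives $E\exp(Y/Q)\le\exp(2J)$. Hence

$$\Pr(J_0<J)\le\Pr(Y>C)\le\exp(-C/(3Q)),$$

and so $E[2^{-J_0}]\le3\cdot2^{-C/(3Q)}$.

**Conclusion.** The output is $w^{(j)}$ for some $j\ge J_0$. The variable $J_0$ depends only on $G$ and the strings $\xi_x$, so it is independent of the sequence $(w^{(j)})$. By Lemma 2,

$$E\operatorname{gap}(\hat w)\le E\sum_{j\ge J_0}\operatorname{gap}(w^{(j)})\le2E[2^{-J_0}]\operatorname{gap}(0)\le6\cdot2^{-C/(3Q)}\operatorname{gap}(0).$$

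Together with (7), this proves the theorem. ∎

### C. Proof of Theorem 2

Set

$$k=24\lceil\log_2(2|G|)\rceil,\qquad r=k(C(G)+1),\qquad R=2r.$$

**Step 1: a random instance.** Let $H\ge0$ be the largest integer with $4^H\le m/2$, so that $4^H>m/8$. Define $M_\ell=4^\ell$ for $0\le\ell<H$, and $M_H=n/2$. These numbers increase with $\ell$.

For $1\le j\le R$, let $\ell(j)$ be the largest $\ell\le H$ such that $2^\ell$ divides $j$. Put

$$\lambda_j=2^{\ell(j)},\qquad s_j=\Big\lfloor\frac n{2M_{\ell(j)}}\Big\rfloor,\qquad A=\sum_{j=1}^R\lambda_j.$$

With $\lambda_0=\lambda_{R+1}=0$, define the masses $\mu_j=\lambda_j+\lambda_{j+1}$ for $0\le j\le R$. Each mass is at least $1$, and their sum is $2A$.

We have $\lambda_j=1+\sum_{\ell=1}^H2^{\ell-1}\mathbf 1\{2^\ell\text{ divides }j\}$. Counting multiples gives

$$A\le R(H+1)\le2R\ln n,\qquad\sum_{j>r}\lambda_j\ge A/2.\tag{8}$$

Let $I_0=\emptyset$. Successively choose $I_j$ uniformly among the subsets of $\{1,\dots,n\}\setminus I_{j-1}$ of size $s_j$. At least $n/2$ indices are available each time. Thus any given index belongs to $I_j$ with conditional probability at most $1/M_{\ell(j)}$.

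Independently, choose a uniform injection $\sigma:\{0,\dots,R\}\to\{1,\dots,d\}$. Write $y_j=w_{\sigma(j)}/\sqrt{\mu_j}$. For a small $\delta>0$, define

$$f_i(w)=-y_0+\sum_{j:\,i\in I_j}\frac{\kappa\lambda_j}4(y_{j-1}-y_j-\delta)_+^2.\tag{9}$$

We call the $j$-th summand *link $j$*. Its smoothness constant is $\frac{\kappa\lambda_j}2(\mu_{j-1}^{-1}+\mu_j^{-1})\le\kappa$. Links in the same loss use disjoint coordinates, because $I_j\cap I_{j-1}=\emptyset$. Hence each $f_i$ is convex and $\kappa$-smooth, and $\|\nabla f_i(0)\|=1$. The objective is

$$P(w)=\frac12\|w\|^2-y_0+\frac12\sum_{j=1}^RK_j(y_{j-1}-y_j-\delta)_+^2,\qquad K_j=\frac{\kappa\lambda_js_j}{2n}\ge\frac{\kappa\lambda_j}{8M_{\ell(j)}}.$$

**Step 2: the minimizer decays slowly.** First take $\delta=0$. Start from $y_R>0$ and $F_{R+1}=0$, and define backwards

$$F_j=F_{j+1}+\mu_jy_j\quad(j\ge0),\qquad y_{j-1}=y_j+F_j/K_j\quad(j\ge1).$$

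Rescale so that $F_0=1$. These are the stationarity equations, so they describe the minimizer, whose other coordinates vanish. The $y_j$ are positive and decreasing.

Let $\rho=\sqrt{8/\kappa}$. The recursion implies

$$y_{j-1}+\rho F_j\le\Big(1+\frac1{\rho K_j}\Big)(1+\rho\mu_j)(y_j+\rho F_{j+1}).\tag{10}$$

If $\ell(j)<H$, then $1/(\rho K_j)\le\rho\lambda_j$.

If $\ell(j)=H$, then $1/(\rho K_j)\le4\rho\lambda_jn/m$, and the first factor in (10) is at most $\exp(4\rho\lambda_j\ln n)$. This is immediate when $m=n$. When $m=\kappa$, we have $\rho\lambda_j>1$, and Bernoulli's inequality bounds the factor by $(1+n)^{\rho\lambda_j}$.

The weights $\lambda_j$ with $\ell(j)=H$ sum to at most $R$. Multiplying (10) over $j$ and using (8),

$$y_0/y_R\le\exp(3\rho A+4\rho R\ln n)\le\exp(10\rho R\ln n).$$

Stationarity gives $P(w^*)=-y_0/2$. Therefore

$$\operatorname{gap}(0)=\frac{y_0F_0}2\le Ay_0^2,\qquad\frac12\sum_{j\ge r}\mu_jy_j^2\ge y_R^2\sum_{j>r}\lambda_j\ge\frac{Ay_R^2}2.$$

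The minimizer and the minimum are continuous in $\delta$. Apart from the placement of coordinates, they do not depend on $d$, $\sigma$ or the sets $I_j$. Using $\operatorname{gap}(w)\ge\frac12\|w-w^*\|^2$, we can thus fix $\delta>0$, independently of $d$, such that $\operatorname{gap}(0)>0$ and

$$\max_{j\ge r}|w_{\sigma(j)}|\le\frac\delta2\quad\Longrightarrow\quad\operatorname{gap}(w)\ge\frac14\exp(-20\rho R\ln n)\operatorname{gap}(0).\tag{11}$$

**Step 3: links are discovered in order.** For $0\le j\le R$, let *run $j$* be the execution on the instance that keeps only links $1,\dots,j$ in (9). All runs use the same seed, and run $R$ is the real one. Run $j$ is determined by the $\sigma$-field $\mathcal F_j$ generated by the seed, $I_1,\dots,I_j$ and $\sigma(0),\dots,\sigma(j)$.

Let $\mathcal E$ be the condition that, for all $j<j'$, every query point and the output of run $j$ have absolute value at most $\delta/2$ in coordinate $\sigma(j')$.

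A vector of norm at most $B$ has at most $4B^2/\delta^2$ coordinates exceeding $\delta/2$ in absolute value. Given $\mathcal F_j$, the coordinate $\sigma(j')$ is uniform among at least $d-R$ possibilities. Thus, for large $d$,

$$\Pr(\mathcal E\text{ fails})\le R^2(|G|+1)\frac{4B^2}{\delta^2(d-R)}\le\frac14.$$

Call an event *$j$-marked* if the index it queries in run $j-1$ belongs to $I_j$. For a fixed event, this property is $\mathcal F_j$-measurable, and

$$\Pr(e\text{ is }j\text{-marked}\mid\mathcal F_{j-1})\le1/M_{\ell(j)}.\tag{12}$$

Let $\pi(e)$ be the largest $j$ for which there is a chain $x_1\prec\dots\prec x_j\preceq e$ in which each $x_l$ is $l$-marked. Put $\pi(e)=0$ if there is no such chain.

We claim that, on $\mathcal E$, the call and answer at $e$ are the same in all runs $j\ge\pi(e)$.

Use induction along $\prec$. Let $h$ be the maximum of $\pi$ over the predecessors of $e$, or $0$ if there are none. Then $h\le\pi(e)$. By induction, the call $(i,w,\eta)$ at $e$ is the same in all runs $j\ge h$. By $\mathcal E$, we have $|w_{\sigma(l)}|\le\delta/2$ for all $l>h$.

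Every link $l\ge h+2$ therefore has value zero and gradient zero at $w$. If it occurs in $f_i$, no other term of $f_i$ uses its two coordinates. The proximal map leaves those coordinates unchanged, so the link does not affect the answer.

The answer is thus the same in all runs $j\ge h+1$. It is also the same in run $h$, unless $h<R$ and $i\in I_{h+1}$. In that case $e$ is $(h+1)$-marked, so $\pi(e)\ge h+1$. This proves the claim.

Consequently, if $\mathcal E$ holds and the final event has $\pi<r$, the real output equals the output of run $r-1$. It then satisfies the hypothesis of (11).

**Step 4: a long marked chain contains a thick chain.** We show that the final event has $\pi\ge r$ with probability at most $1/4$. This is trivial if $r>|G|$, so assume $r\le|G|$.

Fix a level $\ell\le H$, a set $J\subseteq\{1,\dots,r\}$ of $k$ consecutive multiples of $2^\ell$, and an interval $(e,e']$ of size $V\le kM_\ell/6$. Call this triple *lucky* if the interval contains a chain $(x_j)_{j\in J}$, increasing in $j$, in which each $x_j$ is $j$-marked.

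A chain is determined by its set of elements, so there are at most $\binom Vk$ candidates. Applying (12) successively, the triple is lucky with probability at most

$$\binom VkM_\ell^{-k}\le\Big(\frac{3V}{kM_\ell}\Big)^k\le2^{-k}.$$

There are at most $2r$ choices of $(\ell,J)$ and at most $|G|^2$ intervals, including those starting at $\bot$. The probability that any triple is lucky is at most $2|G|^32^{-k}\le1/4$.

Suppose no triple is lucky, but there is a chain $x_1\prec\dots\prec x_r$ with each $x_j$ being $j$-marked. Put $e_0=\bot$ and $e_a=x_{ka}$ for $1\le a\le C(G)+1$.

For $a<b$, let $\ell=\min\{H,\lfloor\log_2(b-a)\rfloor\}$. The integers in $(ka,kb]$ include $k$ consecutive multiples of $2^\ell$. Since no triple is lucky,

$$|(e_a,e_b]|>kM_\ell/6\ge4M_\ell.$$

If $\ell=H$, then $4M_\ell=2n\ge\Psi(b-a)$. If $\ell<H$, then $(b-a)^2<4^{\ell+1}<m$, so $4M_\ell>(b-a)^2=\Psi(b-a)$. We have found a thick chain of length $C(G)+1$, which is a contradiction.

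**Conclusion.** By Steps 3 and 4, (11) applies to the output with probability at least $1/2$. The value $\operatorname{gap}(0)$ is the same for every draw of the instance. Some fixed instance therefore satisfies

$$E\operatorname{gap}(\hat w)\ge\frac18\exp(-20\rho R\ln n)\operatorname{gap}(0).$$

Since $R\le4kC(G)$ and $\rho=\sqrt{8/\kappa}$, the theorem follows. ∎

### D. Proof of Proposition 1

Let $\Gamma=S/\sqrt n\le1$ and $h(V)=\max\{\sqrt V,V/\sqrt n\}$. By definition, $\Gamma s\le h(s\beta(s))$ for every $s$. Hence

$$s\beta(s)\ge\min\{(\Gamma s)^2,n\}.\tag{13}$$

**Lower bound.** Fix a thread $a$, and identify $(a,0)$ with $\bot$. The interval from $(a,t)$ to $(a,t+3s)$ contains every $(b,t')$ with $\operatorname{lat}(a,b)<s$ and $t+s\le t'\le t+2s$. It therefore has at least $s\beta(s)$ events.

By (13), the events of thread $a$ at multiples of $3\lceil1/\Gamma\rceil$ form a thick chain. Its length is at least $\lfloor\Gamma N/6\rfloor$.

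**Upper bound.** If $\Gamma=1$, use $C(G)\le N+1$. Otherwise let $s_0$ be the least $s$ with $s\beta(s)\ge n$.

For $s\ge s_0$, the ratio $h(s\beta(s))/s=\beta(s)/\sqrt n$ is nondecreasing. So some $s\le s_0$ satisfies $h(V)=\Gamma s$, where $V=s\beta(s)$. By (13), $\Gamma(s_0-1)\le\sqrt n$, and therefore $\Gamma s\le2\sqrt n$.

Two comparable events within $s$ consecutive times enclose at most $V$ events. By Lemma 1, a thick chain has at most

$$q(V+1)\le4h(V+1)\le8\Gamma s$$

elements during those times. Counting the final event separately,

$$C(G)\le1+(N/s+1)\,8\Gamma s\le8\Gamma N+17\sqrt n.\qquad∎$$
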